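# Root-Connected Steiner Networks with Few Customers: An Exact Algorithm for Three Paths and Hardness for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rooted prize-collecting Steiner networks with $n$ nodes, $t$ customers and integer costs at most $W$, where a customer may require more than two node-disjoint paths to the root. For requirements up to three, we give a randomized exact algorithm with running time $t^{O(t)}n^{b+O(1)}W^{O(1)}$. Here $b$ bounds the number of Steiner branch nodes of some optimal network, and $b=3t$ always suffices. The route via shortest disjoint paths gives the exponent $2^{O(t^2)}$. Our algorithm rests on a generating function for ear constructions in which every infeasible network cancels modulo 2. For requirement four, we prove W[1]-hardness in the number of solution edges, even for unit costs. This determines the exact tractability threshold for that parameter. Finally, for edge-disjoint paths and any uniform even requirement $k$, we find in randomized time $(kt)^{O(kt)}(nW)^{O(1)}$ a feasible network that is at least as cheap as every feasible network whose Steiner nodes all have even degree.

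## 1 Introduction

When an access network is extended, the street graph is typically large while the customers are few. Chimani, Kandyba and Mutzel [5] model the existing infrastructure by a root and let each customer ask for one or two node-disjoint paths to it. Their exact method is based on orienting a solution ear by ear. We ask what can be computed exactly when customers need more than two paths.

Formally, we are given a simple undirected graph $G=(V,E)$ on $n$ nodes, a root $r$, costs $c:E\to\{0,\dots,W\}$, and a set $C=C_1\dot\cup\dots\dot\cup\,C_k\subseteq V\setminus\{r\}$ of $t$ customers. Each customer has a prize; other nodes have none. A subgraph $N\ni r$ is *feasible* if every customer of $C_i$ in $N$ has $i$ internally node-disjoint paths to $r$ in $N$. The problem $k$RPCSN asks for a feasible $N$ that minimizes cost minus collected prize. If $N$ must contain all customers, we write $k$RSN. Nodes outside $C\cup\{r\}$ are *Steiner nodes*. Those of degree at least three in $N$ are its *Steiner branch nodes*.

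Guessing the branch nodes does not solve the problem, since they still have to be joined by long disjoint paths of minimum total cost. Our algorithms do not enforce disjointness. They let paths overlap and arrange that the harmful overlaps cancel. We obtain three results.

- 3RPCSN can be solved in randomized time $t^{O(t)}n^{b+O(1)}W^{O(1)}$ if some optimum has at most $b$ Steiner branch nodes. The value $b=3t$ always suffices (Theorem 2).
- 4RSN is W[1]-hard in the number of solution edges, even for unit costs. Under the Exponential Time Hypothesis (ETH) it has no algorithm with running time $f(t)\,n^{o(t/\log t)}$ (Theorem 3).
- For edge-disjoint paths and a uniform even requirement $k$, we can match the best network without odd-degree Steiner nodes in randomized time $(kt)^{O(kt)}(nW)^{O(1)}$ (Theorem 4).

We do not settle whether 3RSN is fixed-parameter tractable (FPT) in $t$ alone.

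### 1.1 Basics and Related Work

A *$k$-fan* from a node $v$ to a set $U\not\ni v$ consists of $k$ paths from $v$ to $U$ that share only $v$ and meet $U$ only in their ends. We use Perfect's form of Menger's theorem [13]: if $v$ has a 3-fan to $U$, then the ends of any 2-fan from $v$ to $U$ are among the ends of some 3-fan. A walk is *reduced* if it never uses the same edge twice in succession. The *support* of a monomial is the set of edges whose variables occur in it.

For requirement one, the problem is FPT in $t$ [6]. For requirement two, Bansal, Cheriyan, Grout and Ibrahimpur [2] give a randomized polynomial algorithm for unit costs and constantly many terminals. They build on the algorithm of Björklund, Husfeldt and Taslaman [4] for a shortest cycle through given elements.

For higher requirements, one can guess the branch nodes and call the recent algorithm of Zhao and Xiao [15] for min-sum disjoint paths. It is deterministic and allows arbitrary nonnegative rational costs. However, for $p$ paths its exponent is $2^{O(p^2)}$, and the problem it solves is W[1]-hard in $p$. This route therefore gives no FPT algorithm even for $b=0$.

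Feldmann, Mukherjee and van Leeuwen [7] parameterize by the number $\ell$ of solution edges. They show that node-connectivity network design is FPT for requirements up to three and W[1]-hard for unbounded requirements. They also observe that, for requirement four, a minimal solution can contain a cycle of Steiner nodes. Our reduction exploits this phenomenon and closes the gap between their two results.

Several of our tools are borrowed. Cancellation of walks modulo 2 is the method of [4], and exchanging the tails of walks goes back to Lindström [8]. Our ear steps are those of Barnette and Grünbaum [3], and we use colour coding [1]. The sum over splittings in Section 3.2 is the recursion that Panzer and Yeats [12] study for the Martin invariant.

## 2 Investigating 3RPCSN

We try all $2^t$ sets of served customers and delete the unserved ones. It then suffices to solve 3RSN.

### 2.1 Transformation into a sequence of ears

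Construct $G^*$ from $G$ as follows. Replace each edge $rx$ by an edge $\hat x x$ of the same cost, where $\hat x$ is a new node. Replace $r$ by a set $R$ of $3t$ nodes, each joined to every $\hat x$ at cost 0. If a subgraph of $G^*$ gives every customer in $C_k$ a $k$-fan to $R$, then identifying $R$ to $r$ yields a feasible network of no greater cost.

We build multigraphs on distinguished nodes of $G^*$, called *pins*. Their edges are abstract and are called *lines*. Initially the pins are the nodes of $R$, and there are no lines. There are three kinds of steps.

- **mark$(v)$**, where $v$ is not a pin: subdivide a line by $v$.
- **ear$(p,q)$**, where $p\neq q$: if $p$ is not a pin, subdivide a line by $p$. Then do the same for $q$. Then add a line $pq$.
- **stub$(v,q)$**, where $v\neq q$ is not a pin: make $v$ an isolated pin and perform ear$(v,q)$.

A *plan* is a sequence of steps, divided into phases 3, 2, 1 in this order. Phase 3 contains only ears, and phase 2 contains only ears and marks. A pin created in phase $k$ has *rank* $k$. A plan is *valid* if every customer in $C_k$ becomes a pin of rank at least $k$. Pins outside $R\cup C$ are *extra pins*.

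A plan does not say which lines are subdivided. A sequence of such choices is a *scheme*. The number of line ends at a pin depends only on the plan, and no line is a loop.

Given a scheme, a *realization* is a subgraph of $G^*$ that is a subdivision of the resulting multigraph, with every pin at its own node. The paths that represent lines are its *links*.

**Lemma 1.** *Let $N$ be feasible for 3RSN, with $b$ Steiner branch nodes. There is a valid plan with at most $2t$ steps and at most $\min\{b,3t\}$ extra pins, together with a scheme, such that:*

1. *whenever a line $pq$ is added, it is the only line between $p$ and $q$ at that moment;*
2. *the scheme has a realization of cost at most $c(N)$.*

*Proof.* Keep only the paths required by the customers. They use at most $3t$ edges $rx$. Join the corresponding nodes $\hat x$ to distinct nodes of $R$. This gives a subgraph $H\subseteq G^*$ in which every customer of $C_k$ has a $k$-fan to $R$. By truncation, it also has a $k$-fan to every superset of $R$ that does not contain it.

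We maintain a realization $S\subseteq H$, starting with the isolated nodes $R$. We process the customers $v\in C_k$ for $k=3,2,1$ and skip those that are already pins. For a link $L$, let $U_L$ be $V(S)$ without the interior of $L$. First let $k\ge2$.

*Case A: for some link $L$, the customer $v$ has a 2-fan in $H$ to $U_L$ whose ends are the ends $a,a'$ of $L$.* If $k=2$, replace $L$ by the union of this fan and perform mark$(v)$. If $k=3$, Perfect's theorem gives a 3-fan to $U_L$ with ends $a,a',x$. Replace $L$ by its first two paths and perform ear$(v,x)$, realized by the third. Property 1 holds because $x\notin\{a,a'\}$.

*Case B: otherwise.* Then $v\notin V(S)$. Take a $k$-fan from $v$ to $V(S)$ with ends $x_1,\dots,x_k$. No two ends lie on a common link, since extending the two paths along that link would give Case A. Perform ear$(x_1,x_2)$, realized by the first two paths. Then perform mark$(v)$ if $k=2$, and ear$(v,x_3)$ if $k=3$. Property 1 holds for both steps.

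For $k=1$, perform mark$(v)$ if $v\in V(S)$. Otherwise take a 1-fan to $V(S)$ with end $x$ and perform stub$(v,x)$.

Each customer causes at most two steps and three extra pins. Each extra pin has degree at least three in $H$, so it is a Steiner branch node of $N$. ∎

### 2.2 A generating function for a plan

Suppose a pin is created by subdividing a line. The two or three line ends that it has when this step is complete are its *own ends*. They remain its own ends when the lines are subdivided later. Other pins have no own ends.

A *term* consists of a scheme and, for every line, a reduced walk in $G^*$ between its two pins. We impose one condition:

> (T) At every pin, the walks use pairwise different edges at the own ends.

We call these edges the *own edges* of the pin. Apart from (T), walks may intersect themselves and each other, and may pass through pins.

The *weight* of a term is $\prod_e x_e^{M(e)}$, where $M(e)$ is the total number of traversals of $e$. Its *cost* is $\sum_e M(e)c(e)$. Let $\Phi$ be the sum of the weights of all terms of the plan, as a formal power series over $\mathbb F_2$. Terms of the first $j$ steps are called *$j$-terms*.

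**Lemma 2.** *For the plan and the realization $S$ of Lemma 1, the monomial $\prod_{e\in E(S)}x_e$ has coefficient 1 in $\Phi$.*

*Proof.* Undoing the steps after the $j$-th turns $S$ into a realization $S_j$. We show by induction that exactly one $j$-term has weight $\prod_{e\in E(S_j)}x_e$. The links of $S_j$ give one such term.

In any such term, the number of line ends at a pin equals its degree in $S_j$. Hence no walk passes through a pin, and the walks are the links of $S_j$. If step $j$ adds a line, property 1 determines its link. Undoing the step gives a $(j-1)$-term for $S_{j-1}$, which is unique. That term visits each new subdividing pin exactly once, so the subdivisions are determined as well. ∎

The next lemma shows that later steps cannot undo a cancellation.

**Lemma 3.** *If the weights of a set of $j$-terms sum to zero, then so do the weights of all their extensions to $(j+1)$-terms. The same holds if all walks are confined to a subgraph.*

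*Proof.* To extend a $j$-term, we choose a walk for the new line, if there is one. For each new subdividing pin $p$, we also choose a visit of an existing walk to $p$. By (T), this visit must avoid the edge $g$ that the new walk uses at its end $p$.

No existing walk ends at $p$, so there are $\frac12\sum_{e\ni p}M(e)$ visits to $p$. Since the walks are reduced, exactly $M(g)$ of them use $g$. The choices for two different pins are independent.

Thus, for each new walk, the number of extensions depends only on the weight of the $j$-term. Terms of equal weight therefore have extensions of equal total weight. ∎

### 2.3 Infeasible networks cancel

**Theorem 1.** *Let $H$ be the support of a monomial with coefficient 1 in $\Phi$. Then every pin of rank $k$ has a $k$-fan to $R$ in $H$.*

*Proof.* For $k=1$ this holds in every term. Let $w$ have rank $k\in\{2,3\}$, and assume that it has no such fan. By Menger's theorem there is a set $Z\not\ni w$ with $|Z|<k$ such that the component $X$ of $H-Z$ containing $w$ misses $R$.

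Let $F$ be the set of edges of $H$ with an end in $X$. We consider only terms whose walks lie in $H$, and show that their weights sum to zero. This contradicts the choice of $H$.

Call a pin *inner* if at least two of its own edges lie in $F$, and *outer* otherwise. The pin $w$ is inner in every term. Let $\mathcal T_j$ be the set of $j$-terms in which step $j$ creates an inner pin and all earlier pins are outer. Every term extends a member of exactly one $\mathcal T_j$, and step $j$ is no later than the step creating $w$. By Lemma 3, it suffices to give, for each such $j$, a weight-preserving involution on $\mathcal T_j$ without fixed points.

No stub occurs up to step $j$. Hence every pin in $X$ has at least two own edges and is inner.

*Gates.* Consider a walk from an inner pin $p$ to an outer pin $u$. Split it after its last edge in $F$ into a *head* and a *tail*. The head is empty if there is no such edge. We call the splitting node the *gate* of the walk.

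The gate lies in $Z$. Indeed, if the tail is empty, the gate is $u\notin X$, and it is incident with $F$. Otherwise the gate is incident with an edge outside $F$. It is also incident with an edge of $F$, namely the last edge of the head or an own edge of $p$.

*Exchanges.* Suppose two such walks have the same gate, and exchange their heads. This preserves the weight. The new walks have positive length, because they join an inner to an outer pin. They are reduced, because nonempty heads end in $F$ and tails avoid $F$.

The edge at an inner pin changes only if the head is empty. Then one edge outside $F$ replaces another, and an inner pin has at most one own edge outside $F$.

The edge at an outer pin changes only if the tail is empty. Then one edge of $F$ replaces another, and an outer pin has at most one own edge in $F$.

So (T) is preserved, and every pin keeps its status as inner or outer. We can now define the involution.

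*Case 1: exactly one pin $p$ is inner.* It has three lines, or it has two lines and $k=2$. In both cases two of its walks have the same gate. Take the first such pair in a fixed order of the lines of the scheme, and exchange the heads. The scheme and the gates are unchanged, so this is an involution. At most one of the two heads is empty, and nonempty heads start with different edges. Hence there is no fixed point.

*Case 2: both new pins of a step ear$(p,q)$ are inner, and they subdivide the same old line.* Then two lines join $p$ and $q$. Interchange their walks, which differ by (T).

*Case 3: both new pins are inner, and they subdivide different old lines.* Each of $p,q$ has two walks to outer pins. If those of $p$ have the same gate, exchange their heads. Otherwise, if those of $q$ have the same gate, exchange theirs. As in Case 1, these are involutions without fixed points.

In the remaining situation $|Z|=2$, and each gate belongs to one walk of $p$ and one walk of $q$. Exchange the heads at both gates. The result is a term in which $p$ and $q$ have swapped the lines they subdivide. Its scheme is different, it is in the same situation, and repeating the operation restores the original term. ∎

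### 2.4 Evaluating the generating function

**Theorem 2.** *There is a randomized algorithm that, given a 3RPCSN instance with integer costs at most $W$ and a number $b$, runs in time $t^{O(t)}n^{b+O(1)}W^{O(1)}$. With probability at least $2/3$, it returns a feasible network that is at least as good as every feasible network with at most $b$ Steiner branch nodes. For $b=3t$, this network is optimal.*

*Proof.* We may assume $b\le 3t$. Replace every cost $c(e)$ in $G^*$ by $c'(e)=(|E(G^*)|+1)c(e)+1$. Now costs are positive, and an edge set that is no more expensive than another under $c'$ is no more expensive under $c$. Let $B=\sum_e c'(e)$.

Enumerate all valid plans with at most $2t$ steps and at most $b$ extra pins. There are $t^{O(t)}n^{b}$ of them, each with $O(t)$ lines.

Fix a plan, and let $d(u)$ be the number of line ends at pin $u$. For each pin with $d(u)>0$, colour its incident half-edges independently and uniformly with $1,\dots,d(u)$. Call a monomial *colourful* if, at every pin $u$, it has exactly $d(u)$ half-edges counted with multiplicity, all of different colours.

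Let $\Phi^{\rm col}$ be the colourful part of $\Phi$. Theorem 1 applies to all its monomials. For the plan of Lemma 1, the monomial of Lemma 2 is colourful with probability $\prod_u d(u)!/d(u)^{d(u)}=e^{-O(t)}$. We therefore try $e^{O(t)}$ colourings.

In a colourful term no walk passes through a pin, and (T) is automatic. Hence

$$\Phi^{\rm col}=\sum_{\text{schemes}}\ \sum_{\gamma}\ \prod_{\text{lines }\lambda} g_{\lambda,\gamma}. \tag{1}$$

Here $\gamma$ assigns the colours at each pin bijectively to its line ends. The series $g_{\lambda,\gamma}$ sums the weights of the reduced walks between the pins of $\lambda$ that have no pin in their interior and have the prescribed colours at both ends. There are $t^{O(t)}$ summands in (1).

Substitute $x_e=\xi_e z^{c'(e)}$, with random $\xi_e$ from a sufficiently large field of characteristic 2. Each $g_{\lambda,\gamma}$ can be computed modulo $z^{B+1}$ by dynamic programming over the last directed edge and the cost. For $i\le B$, the coefficient of $z^i$ has degree at most $B$ in the $\xi_e$. By the Schwartz–Zippel lemma [14], we can test whether it is the zero polynomial. We choose the field large enough that all tests are correct with high probability.

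Select the plan and colouring that have a nonzero coefficient at the least $i$. Go through the edges, and fix $\xi_e=0$ whenever this coefficient remains nonzero. Each remaining edge occurs in all remaining monomials. Thus the remaining edges form the support of a monomial of cost $i$.

This support is feasible by Theorem 1. By Lemmas 1 and 2, its cost is at most that of any feasible network with at most $b$ Steiner branch nodes. For $b=3t$, Lemma 1 gives this bound for every feasible network. ∎

## 3 Higher Requirements

### 3.1 Four node-disjoint paths

**Theorem 3.** *4RSN with unit costs and $C=C_4$ is W[1]-hard when parameterized by the number of customers plus the number of solution edges. Unless ETH fails, it cannot be solved in time $f(t)\,n^{o(t/\log t)}$ for any computable $f$.*

*Proof.* We reduce from binary constraint satisfaction with $m$ constraints. This problem is W[1]-hard in $m$, since it contains Multicoloured Clique. Under ETH it has no algorithm with running time $f(m)\,n^{o(m/\log m)}$ [11].

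We may assume that the constraint graph is simple and cubic. To achieve this, take every constraint three times, and replace each variable by a cycle of copies joined by equality constraints, with one copy per occurrence. This increases $m$ by a constant factor. Let the domains $D_i$ be pairwise disjoint.

*Construction.* Create the root and one node $\alpha$ for every value $\alpha$. For each constraint $e=\{i,j\}$, create a gadget with the following nodes:

- customers $u_{ei},u_{ej}$;
- Steiner nodes $a_{ei},a_{ej},g_e$;
- a copy $\alpha_e$ of every $\alpha\in D_i\cup D_j$;
- a node $w_{e\alpha\beta}$ for every allowed pair $(\alpha,\beta)\in D_i\times D_j$.

The gadget has three kinds of edges.

- The seven *fixed edges* are $u_{ei}u_{ej}$ and, for $h\in\{i,j\}$, the edges from $u_{eh}$ to $r$, $a_{eh}$ and $g_e$.
- The *selector edges* are $a_{eh}\alpha_e$ for $\alpha\in D_h$, and the edges from $w_{e\alpha\beta}$ to $g_e$, $\alpha_e$ and $\beta_e$.
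- A *cable*, which is a path of two edges, joins each $\alpha_e$ to $\alpha$.

We claim that the constraints are satisfiable if and only if there is a feasible network with at most $16m$ edges. As $t=2m$, this proves the theorem.

*From an assignment to a network.* Suppose $i$ and $j$ have the values $\alpha$ and $\beta$. In gadget $e$, choose the fixed edges, the edges $a_{ei}\alpha_e$ and $a_{ej}\beta_e$, the three edges at $w_{e\alpha\beta}$, and the cables of $\alpha_e$ and $\beta_e$. These are 16 edges.

Let $f\ne e$ be a constraint at $i$, and let $f'\neq e$ be one at $j$. They differ, because the constraint graph is simple. The customer $u_{ei}$ has its direct edge to $r$, the path through $u_{ej}$, and the paths through

$$a_{ei},\,\alpha_e,\,\alpha,\,\alpha_f,\,a_{fi},\,u_{fi}
\qquad\text{and}\qquad
g_e,\,w_{e\alpha\beta},\,\beta_e,\,\beta,\,\beta_{f'},\,a_{f'j},\,u_{f'j}.$$

These four paths are internally disjoint. The case of $u_{ej}$ is symmetric.

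*From a network to an assignment.* Let $N$ be feasible, and consider gadget $e$. Customers have degree four, so $N$ contains all fixed edges. One path of $u_{eh}$ passes through the other customer. Hence its paths through $a_{eh}$ and $g_e$ must leave the gadget along two different cables.

Call $\alpha_e$ an *exit* if its whole cable lies in $N$. For each $h\in\{i,j\}$, the selector edges of $N$ thus contain two disjoint paths from $a_{eh}$ and $g_e$ to exits.

In particular, $N$ has a selector edge at each of $a_{ei},a_{ej},g_e$, and one between a pair node and a value copy. With three or more exits, the gadget therefore contributes at least $7+4+6=17$ edges.

Suppose there are exactly two exits. Then $a_{ei}$ and $a_{ej}$ are connected by selector edges of $N$: either their paths end at the same exit, or $g_e$ reaches both exits. This connection needs two edges between pair nodes and value copies. So the gadget contributes at least $7+5+4=16$ edges.

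In the case of equality, $g_e$ has just one selector edge. The connection is then $a_{ei},\alpha_e,w_{e\alpha\beta},\beta_e,a_{ej}$ for an allowed pair $(\alpha,\beta)$, and the exits are $\alpha_e$ and $\beta_e$.

If $N$ has at most $16m$ edges, equality holds in every gadget. Then exactly three cables of $N$ end in each $D_i$. Each of them is used by a path to the root, which must continue along another cable. So no value node me exactly one of them, and all three end at the same value. These values satisfy all constraints. ∎

### 3.2 An even number of edge-disjoint paths

Fix an even $k\geq 2$ and let $T=C\cup\{r\}$. In this subsection, a network is *feasible* if every customer has $k$ edge-disjoint paths to $r$. It is *even* if all its Steiner nodes have even degree. Every network in which the Steiner nodes have degree two is even.

We use two classical results.

- **Mader [10].** Suppose a node of a connected multigraph has even degree and is incident with no bridge. Then its edges can be split off in pairs without changing the local edge-connectivities among the other nodes.
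- **Lovász [9].** Every $k$-edge-connected multigraph arises from a single node by repeatedly adding an edge (possibly a loop) or *pinching* $k/2$ edges. To pinch edges, subdivide each of them and identify the new nodes.

A *recipe* lists such operations for the node set $T$. It specifies the ends of added edges and the names of new nodes, but not which edges are pinched. It determines a set $\Pi$ of half-edges, called *ports*, which we order by their creation. Perfect matchings of $\Pi$ describe multigraphs on $T$.

Let $Y=(y_{ab})$ be a skew-symmetric matrix indexed by $\Pi$. For a perfect matching $\pi$, let $y^\pi$ be its signed term in the Pfaffian of $Y$. Equivalently, with anticommuting variables $\theta_a$,

$$\prod_{ab\in\pi}(y_{ab}\theta_a\theta_b)=y^\pi\prod_{a\in\Pi}\theta_a .$$

**Lemma 4.** *For every recipe there is a polynomial $\Psi(Y)=\sum_\pi f(\pi)y^\pi$ with nonnegative integers $f(\pi)$ such that:*

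1. *$f(\pi)>0$ for every matching that the recipe can produce;*
2. *$\Psi(Y)=0$ whenever $\operatorname{rank}Y[A,\Pi\setminus A]<k$, where $A$ is the set of ports of a nonempty proper subset of the nodes.*

*Proof.* We use induction, starting with $\Psi=1$. When an edge with new ports $a<b$ is added, multiply $\Psi$ by $y_{ab}$. Both properties persist.

Now let a pinching create a node with port set $S$, so $|S|=k$. Let $\pi'$ be a matching of $\Pi\cup S$ with no pair inside $S$. Every perfect matching $\mu$ of $S$ joins pairs of $\pi'$ and so yields a matching $\pi'/\mu$ of $\Pi$. Define

$$f'(\pi')=\sum_\mu f(\pi'/\mu),$$

and set $f'=0$ on all other matchings. Let $\Psi'$ be the resulting polynomial. Property 1 follows from nonnegativity.

The function $f'$ is invariant under permutations of $S$. Hence $\Psi'$ is multilinear and alternating in the $k$ rows of $Y[S,\Pi]$. This proves property 2 for the cut around the new node.

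For the other cuts, define for $i<j$ in $S$ the skew-symmetric matrix $\delta^{ij}$ on $\Pi$ by $\delta^{ij}_{ab}=y_{ai}y_{bj}-y_{aj}y_{bi}$. Then

$$-\delta^{ij}_{ab}\,\theta_a\theta_b\theta_i\theta_j=(y_{ai}\theta_a\theta_i)(y_{bj}\theta_b\theta_j)+(y_{aj}\theta_a\theta_j)(y_{bi}\theta_b\theta_i).$$

Consequently, for fixed $\mu$, the sum $\sum_{\pi'}f(\pi'/\mu)y^{\pi'}$ is, up to sign, the coefficient of $\prod_{ij\in\mu}\varepsilon_{ij}$ in

$$\Psi\Big(Y[\Pi,\Pi]+\sum_{ij\in\mu}\varepsilon_{ij}\delta^{ij}\Big). \tag{2}$$

Let $A$ be the port set of a nonempty proper subset of the old nodes, and suppose that $Y[A\cup S,\Pi\setminus A]$ has rank below $k$. Its row space contains all rows of the $[A,\Pi\setminus A]$ block of the matrix in (2). By induction, (2) vanishes for all $\varepsilon$. Hence $\Psi'=0$. ∎

**Theorem 4.** *For even $k$ and integer costs at most $W$, there is a randomized algorithm with running time $(kt)^{O(kt)}(nW)^{O(1)}$ and the following guarantee. If an even feasible network exists, then with probability at least $2/3$ it returns a feasible network that costs no more than any even feasible network. In particular, the output is optimal if some optimum is even.*

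*Proof.* Fix a recipe. We define three matrices using the half-edges of $G$.

- $X$ is skew-symmetric, with entries $\pm x_e$ between the two halves of each edge $e$.
- $K$ is skew-symmetric, with an independent variable for each pair of half-edges at a common Steiner node.
- $U$ has a row for each port, with independent variables at the half-edges of the node of that port.

All other entries are zero. Set

$$\Gamma=\sum_{i\ge0}X(KX)^i,\qquad Y=U\Gamma U^{\top}.$$

Both matrices are skew-symmetric. The entry $y_{ab}$ is a signed sum over the reduced walks between the nodes of $a$ and $b$ whose inner nodes are Steiner nodes.

*Every monomial of $\Psi(Y)$ has feasible support.* Let $H$ be infeasible, and set $x_e=0$ outside $H$. Some node set $Q$ separates $T$ and is left by fewer than $k$ edges of $H$. On the half-edges of $H$ we have $\Gamma=(X^{-1}-K)^{-1}$. The diagonal projection $D$ onto the half-edges at $Q$ commutes with $K$, so

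$$D\Gamma-\Gamma D=-\Gamma\,(DX^{-1}-X^{-1}D)\,\Gamma .$$

The right side has rank below $2k$. The rank of the left side is twice that of the block of $\Gamma$ between $Q$ and its complement. The corresponding block of $Y$ therefore has rank below $k$, and $\Psi(Y)=0$ by Lemma 4.

*Every even feasible network $N$ gives a monomial of cost at most $c(N)$.* Keep only the component of $N$ containing $T$. It has no bridge, since one side of a bridge would consist entirely of Steiner nodes of even degree. This remains true when we split off the Steiner nodes one by one using Mader's theorem, discarding loops.

After deleting redundant edges, we obtain a minimally $k$-edge-connected multigraph on $T$. It has at most $kt$ edges. They correspond to edge-disjoint trails of $N$ through Steiner nodes, which we shorten to paths.

By Lovász's theorem, some recipe produces this multigraph, say as the matching $\pi$. Multiply the variables of $U$, $X$ and $K$ along the paths. The resulting monomial determines the half-edge of each port and every transition, so it determines all walks. Its coefficient in $\Psi(Y)$ is therefore $\pm f(\pi)\ne0$.

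*Algorithm.* There are $(kt)^{O(kt)}$ recipes with at most $kt$ edges. For each of them, the recursion of Lemma 4 computes $f$ in time $(kt)^{O(kt)}$. Make the costs positive as in Theorem 2. Substitute $x_e=\xi_ez^{c'(e)}$, and give the $\xi_e$ and the variables of $K$ and $U$ random integer values. As before, compute modulo $z^{B+1}$, find the least nonzero coefficient over all recipes, and extract a support by deleting edges. ∎

## 4 Additional Remarks

Theorem 4 has a consequence that needs no assumption on $k$ or on the optimum. Its proof allows parallel edges, so we may double every edge of $G$ and ask for $2k$ paths. Doubling an optimal network gives an even one. Halving the output therefore yields a $\{0,\frac12,1\}$-valued solution of the undirected edge-cut relaxation whose cost is at most the integer optimum.

Both algorithms are randomized and pseudo-polynomial in the costs, and we have not implemented them. The main open question concerns Steiner branch nodes. Theorem 3 shows that, unless FPT = W[1], the exponent of $n$ must grow with $t$ for four node-disjoint paths. We do not know whether it must grow for three node-disjoint paths, or for any fixed number $k\geq3$ of edge-disjoint paths.

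## References

1. N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4):844–856, 1995.
2. I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur. Algorithms for 2-connected network design and flexible Steiner trees with a constant number of terminals. In *Proc. APPROX*, 2023.
3. D. W. Barnette and B. Grünbaum. On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs. In *The Many Facets of Graph Theory*, pages 27–40. Springer, 1969.
4. A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. In *Proc. SODA*, 2012.
5. M. Chimani, M. Kandyba, and P. Mutzel. A new ILP formulation for 2-root-connected prize-collecting Steiner networks. Technical Report TR07-1-001, University of Dortmund, 2007.
6. S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.
7. A. E. Feldmann, A. Mukherjee, and E. J. van Leeuwen. The parameterized complexity of the survivable network design problem. In *Proc. SOSA*, 2022. arXiv:2111.02295.
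8. B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 5:85–90, 1973.
9. L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.
10. W. Mader. A reduction method for edge-connectivity in graphs. *Ann. Discrete Math.*, 3:145–164, 1978.
11. D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.
12. E. Panzer and K. Yeats. Feynman symmetries of the Martin and $c_2$ invariants of regular graphs. arXiv:2304.05299, 2023.
13. H. Perfect. Applications of Menger's graph theorem. *J. Math. Anal. Appl.*, 22:96–111, 1968.
14. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.
15. J. Zhao and M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.
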